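# On the limits of normalization for disjunctive cuts

Claude

*Autonomous unpublished manuscript*

**Abstract** Disjunctive cuts are usually computed by truncating the cone of the Cut Generating Linear Program (CGLP) with one linear equation. Fischetti, Lodi and Tramontani proposed the Euclidean normalization for set covering. We prove that it is optimal on that class, up to a constant factor, for the worst-case Euclidean depth of one cut from an elementary disjunction. With $n$ variables its cut is within a factor $2\sqrt n$ of the deepest cut, whereas the standard normalization can lose $\Theta(n)$ and the trivial one $2^{\Omega(n)}$. We then construct set covering systems with at most three ones per row on which every equation chosen independently of the point to be separated loses $\Omega(\sqrt n)$ against a facet, at some LP vertex. Removing redundant constraints or passing to a dominating cut does not help. Equations that depend on the point are limited too. All CGLP vertices can be $\Omega(\sqrt n)$ times shallower than the deepest cut and, for points not required to be LP vertices, finding one within $n^{1/2-\varepsilon}$ of the deepest facet is NP-hard. A final example shows that no equation independent of the point guarantees a facet at every point.

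**Mathematics Subject Classification** 90C10 · 90C11 · 90C57

## 1 Introduction

Let $P:=\{x\in\mathbb R^n: Ax\ge b\}$ be the continuous relaxation of a mixed-integer linear program in which $x_1$ is an integer variable. The rows $a_ix\ge b_i$ include the variable bounds and the trivial row $0x\ge-1$. The disjunction $x_1\le0$ OR $x_1\ge1$ cuts two polyhedra $P_0$ and $P_1$ out of $P$. Both are nonempty throughout, and $D$ denotes the closed convex hull of their union.

By the theory of Balas [1], the inequalities $\gamma x\ge\gamma_0$ valid for $D$ come from the points $w=(\gamma,\gamma_0,u,v,u_0,v_0)$ of the cone $K$ given by

$$\gamma=uA-u_0e_1=vA+v_0e_1,\qquad \gamma_0=ub=vb+v_0,\qquad u,v,u_0,v_0\ge0. \tag{1}$$

For a point $x^*\in P\setminus D$, put $\mathrm{viol}(w):=\gamma_0-\gamma x^*$. A *normalization* is an arbitrary linear form $N$ in $w$. It defines the Cut Generating Linear Program [2]

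$$\mathrm{CGLP}(N):\qquad \max\{\mathrm{viol}(w): w\in K,\ N(w)=1\}.$$

We say that this program *succeeds* if its value is finite and positive. Fischetti, Lodi and Tramontani [10] compared the trivial, the standard and their new Euclidean normalization,

$$N_T=u_0+v_0,\qquad N_S=N_T+\sum_i(u_i+v_i),\qquad N_E=N_T+\sum_i\|a_i\|(u_i+v_i).$$

In their experiments $N_S$ was much better than $N_T$, and $N_E$ was better still on set covering. They obtained further gains by discarding constraints redundant for $P_0$ or $P_1$, and by replacing a cut with one that dominates it. They also remarked that they knew of no equation forcing an optimal CGLP vertex to give a facet of $D$.

We ask how much is left to gain along these lines. A cut is measured by its *depth* $\mathrm{viol}(w)/\|\gamma\|$, the usual score in cut selection; see Dey and Molinaro [9] for its merits and limits, and Poirrier and Yu [13] for a different notion with the same name. The largest possible depth is $\delta:=\mathrm{dist}(x^*,D)$. A *set covering system* has covering rows $\sum_{j\in R}x_j\ge1$ with $|R|\ge2$, the bounds $x\ge0$, and no upper bounds. For such systems we prove the following.

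1. The worst-case ratio of $\delta$ to the depth of the returned cut is $\Theta(\sqrt n)$ for $N_E$, $\Theta(n)$ for $N_S$, and $2^{\Omega(n)}$ for $N_T$.
2. There are LP vertices at which every CGLP vertex, under any normalization, has depth $O(\delta/\sqrt n)$.
3. A fairer benchmark is the deepest facet, which a suitable normalization could select. Our main result is that every *fixed* normalization loses $\Omega(\sqrt n)$ against it as well. Fixed means that $N$ may depend in any way on $A$, $b$ and the disjunction, but not on $x^*$ or the objective. The two additional devices of [10] do not remove the loss.
4. If the normalization may depend on $x^*$, and $x^*$ need not be a vertex, it is NP-hard to find a CGLP vertex within $n^{1/2-\varepsilon}$ of the deepest facet.

These results concern one cut, computed in the full space and without strengthening based on integrality.

The closest earlier work is that of Cadoux [7], who computes the deepest disjunctive cut by projection and decomposes it into facets, and that of Conforti and Wolsey [8], who obtain a facet of a full-dimensional polyhedron almost surely from one LP. Normalizations have also been compared for conic problems by Lodi, Tanneau and Vielma [12], and for Benders cuts by Hosseini and Turner [11]. We know of no earlier tight depth ratio for $N_S$ or $N_E$, and of no earlier lower bound against the deepest facet that covers all fixed normalizations.

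Section 2 proves the guarantees. Section 3 introduces our building blocks and proves item 2. Items 3 and 4 are the subject of Sect. 4, and the remark on facets is taken up in Sect. 5.

## 2 What do the usual normalizations guarantee?

### 2.1 Basic cuts

Write $\eta:=x_1^*\in(0,1)$ and $s:=Ax^*-b$. Let $\lambda=\lambda^+-\lambda^-$ be a vector of row multipliers with $\lambda A=e_1$ and $f:=\lambda b\in(0,1)$. The choice

$$u=2\lambda^+,\qquad v=2\lambda^-,\qquad u_0=2(1-f),\qquad v_0=2f$$

gives a point $w(\lambda)\in K$. Averaging the two expressions for $\gamma$, and substituting $f=\eta-\lambda s$ in $\mathrm{viol}=u_0\eta-us$, we get

$$\gamma=|\lambda|A+(2f-1)e_1,\qquad \mathrm{viol}=2\eta(1-\eta)-2(1-\eta)\lambda^+s-2\eta\lambda^-s. \tag{2}$$

We call $\lambda$, and its cut, *basic* if the rows that it uses are linearly independent. The next lemma is a form of the correspondence of Balas and Perregaard [4].

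**Lemma 1** *The extreme rays of $K$ with $u_0,v_0>0$ are those spanned by $w(\lambda)$ with $\lambda$ basic. All other extreme rays give inequalities valid for $P$.*

*Proof* The second claim is immediate from (1). Eliminating $(\gamma,\gamma_0)$ leaves $(u-v)A=(u_0+v_0)e_1$ and $(u-v)b=v_0$, which determine $u_0$ and $v_0$. So a ray with $u_0,v_0>0$ is extreme exactly when the pairs $(u,v)$ on its support with $(u-v)A\in\mathbb Re_1$ form a line. This holds exactly when the rows used by $u$ and by $v$, listed with repetition, are independent. □

Thus the rows of $P$ and the basic cuts describe $D$. Every violated facet, and every violated vertex of any $\mathrm{CGLP}(N)$, is a multiple of a basic cut.

Let $\lambda_W$ be the restriction of $\lambda$ to a set $W$ of rows. We say that $W$ *hangs from* a variable $p$ if every other variable of $W$ differs from $x_1$ and occurs in no row outside $W$. Then $\lambda_WA=\omega e_p$ for a scalar $\omega$, the *load* of $W$. Independence gives two rules for a basic $\lambda$.

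* **(B1)** No other solution of $\lambda'A=e_1$ has its support inside that of $\lambda$. In particular, $\lambda$ uses neither the trivial row nor the bound $x_1\ge0$, which alone would give $f=0$.
* **(B2)** A hanging set used by $\lambda$ has nonzero load. Of several disjoint sets hanging from one variable, $\lambda$ uses at most one.

**Lemma 2** *If $\mathrm{CGLP}(N)$ succeeds with value $\nu$, then $\nu N-\mathrm{viol}$ is nonnegative on $K$. It vanishes on every term of any decomposition of an optimal solution into extreme rays. The same holds when $K$ is replaced by one of its faces.*

*Proof* The form vanishes at an optimal $w^*$. For $w\in K$ and large $\alpha$ we have $N(w+\alpha w^*)>0$. By optimality the form is nonnegative at $w+\alpha w^*$, hence at $w$. The second claim follows, and the argument applies to any face. □

**Lemma 3** *In a set covering system, a violated basic cut defines a facet of $D$ if every other violated basic cut involves some variable that it does not.*

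*Proof* All rows and valid cuts have nonnegative coefficients. Increase the variables absent from the given cut until the other basic cuts hold. The resulting point violates only the given inequality in the description of $D$, and $D$ is full dimensional. □

### 2.2 Why the Euclidean normalization suits set covering

**Theorem 4** *Let $A\ge0$, and let $a_{i1}\le\sum_{j\ne1}a_{ij}$ for every row other than $x_1\ge0$, as is the case in a set covering system. Then $\mathrm{CGLP}(N_E)$ succeeds, and its optimal cuts have depth at least $\delta/(2\sqrt n)$. For a set covering system with at most $r$ ones per row, the same holds for $N_S$ with the bound $\delta/(2\sqrt{rn})$.*

*Proof* The triangle inequality in (1) gives $N_E(w)\ge2\|\gamma\|$. Since $\mathrm{viol}(w)\le\delta\|\gamma\|$, the program is bounded.

Decompose a deepest cut into extreme rays. All of them have $\gamma\ge0$, so dropping the nonviolated ones cannot reduce the depth. Hence some nonnegative combination $\bar w$ of basic rays has $\|\bar\gamma\|=1$ and violation $\delta$. By (B1) and the assumptions,

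$$\sum_i\|a_i\|\bar v_i+\bar v_0\le\|\bar\gamma\|_1,\qquad \bar u_0\le(\bar uA)_1\le\sum_{j\ne1}(\bar uA)_j\le\|\bar\gamma\|_1,\qquad \sum_i\|a_i\|\bar u_i\le\|\bar\gamma\|_1+\bar u_0.$$

Thus $N_E(\bar w)\le4\|\bar\gamma\|_1\le4\sqrt n$. An optimal cut therefore has violation at least $\delta/(4\sqrt n)$ and norm at most $1/2$. For $N_S$, use $N_S(\bar w)\le N_E(\bar w)$ and the inequality $N_E\le\sqrt rN_S$ on $K$. □

The additional factor $\sqrt r$ cannot be removed.

*Example 1* Let $k$ be odd and $3\le r\le k$. Take two cycles of lengths $k$ and $k+2$ that share only the node $x_1$, with one covering row per edge. Number the edges of each cycle starting from $x_1$. Add the same $r-2$ new variables to each of the first $k-1$ rows of the shorter cycle. Let $x^*$ be the vertex with value $1/2$ on the cycles and $0$ elsewhere.

By (B2), a violated basic $\lambda$ uses only one of the two cycles. By (2), its absolute multipliers on the bounds of the cycle variables sum to less than $1$. So the numbers $(-1)^{i+1}\lambda_i$ along the edges have total variation less than $1$. The first and the last add up to $1$, hence none is zero. By (B1), $\lambda$ is the alternating vector $(\frac12,-\frac12,\dots,\frac12)$.

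There are thus two violated basic cuts, each with violation $1/2$. Their $N_S$ values are $k+2$ and $k+4$, so the shorter cycle is selected. Its cut has coefficient $(k-1)/2$ on every new variable, while the other cut has norm $\sqrt{k+2}$. The loss is $\Omega(\sqrt{rn})$, which is $\Omega(n)$ for $r=k$. □

## 3 All vertices can be shallow

### 3.1 Cells, pins and chains

Our constructions combine two small systems, each taken together with the bounds on its new variables.

A *cell* with input $p$ has new variables $g,g',g''$, of which $g$ is the output. It has one main row and two side rows:

$$p+g+g'\ge1,\qquad g+g''\ge1,\qquad g'+g''\ge1.$$

Its *standard values* are $g=g'=1/3$ and $g''=2/3$. When the side rows are tight, $g$ determines $g'$ and $g''$. When the main row is also tight, $p+2g=1$.

Consider multipliers under which $g,g',g''$ cancel. Let $m,m',m''$ be those of the three rows, and let $\beta$ be the sum of the absolute multipliers of the three bounds. Let $\omega$ be the total multiplier of the rows outside the cell that contain $g$. The three cancellation equations give

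$$|2m+\omega|\le\beta,\qquad|m'-m|\le\beta,\qquad|m''+m|\le\beta. \tag{3}$$

A *pin* on a variable $t$ has three new variables and one covering row for each triple of the four variables. The inverse of its matrix has entries $1/3$ and $-2/3$. The multipliers $\pi:=(\frac13,\frac13,\frac13,-\frac23)$, the last on the row without $t$, combine its rows to $e_t$. The pin is *on* if all four variables equal $1/3$. It is *off* if $t$ and one other variable equal $1$ and the remaining two equal $0$. In either state its tight rows and bounds determine all four variables.

A *chain* of length $h$ is a sequence of $h$ cells in which each output is the next input. The first input is either $x_1$, or a variable $x_2\ge0$ attached by the *link* row $x_1+x_2\ge1$.

Suppose that all coordinates of $x^*$ are multiples of $1/3$. Then $\eta\in\{1/3,2/3\}$ and positive slacks are at least $1/3$. By (2), every violated basic $\lambda$ satisfies

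$$\mathrm{viol}\le\tfrac49,\qquad\sum_{i:\,s_i>0}|\lambda_i|<2. \tag{4}$$

**Lemma 5** *In a set covering system, let the coordinates of $x^*$ be multiples of $1/3$ and positive on a chain of length $h$. Let $\lambda$ be a violated basic vector supported on the chain and on a further set $W$ hanging from its last output. Then the load of $W$ is at least $2^{h-1}$ in absolute value. If the first main row is slack, $\lambda$ uses no bound of the chain.*

*Proof* Let $m_d$ be the main multiplier of cell $d$, and let $m_{h+1}$ be the load of $W$. Without a link, $m_1=1$. With a link, the link has multiplier $1$, and by (B2) the first main row and the bound on $x_2$ have multipliers $-1$ and $0$ in some order.

Suppose that $m_d$ is an integer. The rows beyond cell $d$ combine to $m_{d+1}e_g$, where $g$ is its output. Together with the side rows and bounds of the cell, they combine to $-m_d(e_g+e_{g'})$. The vectors with nonzero coefficients in this combination are independent. They are rows of a totally unimodular matrix, formed by the edges of a path and unit vectors. Hence all coefficients, including $m_{d+1}$, are integers.

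By induction $\lambda$ is integer on the chain. Since $f$ is fractional, $W$ is used, and (B2) gives $|m_1|=1$. By (4) and integrality, the absolute multipliers of the bounds of the chain sum to at most $1$, and to $0$ if the first main row is slack. Finally, (3) gives $|m_{d+1}|\ge2|m_d|-\beta_d$ with $\sum_d\beta_d\le1$, so $|m_{h+1}|\ge2^h-2^{h-1}$. □

Take a chain of length $h$ with input $x_1$, and pin its last output. Its $3h+4$ covering rows, as equations, determine its $3h+4$ variables and give $x_1=1/3$. Put $(-2)^{d-1}(1,1,-1)$ on cell $d$ and $(-2)^h\pi$ on the pin. This is a basic vector, which we call the *path vector*.

*Example 2* Add to this pinned chain the three edge rows of a triangle on $x_1$ and two new variables $p,p'$. Take standard values, the pin on, $x_1^*=1/3$ and $p=p'=2/3$. This is a nondegenerate vertex in dimension $n=3h+6$.

All basic vectors have $N_T=2$. By (2), the trivial normalization therefore selects the only one supported on tight rows, the path vector, in agreement with [10, Theorem 2]. Its cut has a coefficient $2^{h+1}$ and violation $4/9$. The valid cut $x_1+p+p'\ge2$ has constant depth, so the loss is $2^{\Omega(n)}$. □

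### 3.2 A tree of cells

In a *tree* of height $L$ on a variable $p$, this variable is the input of two cells, each output is the input of two more, and so on for $L$ levels. The tree has $k=2^L$ last outputs, called *leaves*, and $2k-2$ cells.

**Theorem 6** *For every $k=2^L\ge2$ there is a set covering system with $n=9k-5$ variables and at most three ones per row, together with a vertex $x^*$, such that $\delta\ge2/(9\sqrt n)$ while every basic cut has depth at most $4/n$.*

*Proof* Build a tree of height $L$ on $x_1$ and pin every leaf. Take standard values, all pins on, and $x_1^*=1/3$. All covering rows are tight, and they determine $x^*$.

By (B2), a violated basic vector uses at most one of the two subtrees below $x_1$ and below each output. It is therefore supported on a chain of length $L$ and one pin. By Lemma 5 the absolute load of this pin is at least $k/2$. The other rows containing the leaf cancel this load, so by (2) the leaf has coefficient at least $k$. By (4), the depth is at most $4/(9k)\le4/n$.

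Now average the cuts of the $k$ path vectors, each violated by $4/9$. A cell at level $d$ has absolute multipliers $2^{d-1}$ in a fraction $2^{-d}$ of them, for an average of $1/2$. Each pin has average absolute multipliers $|\pi|$. By (2), no coefficient of the average cut exceeds $2$, so its depth is at least $2/(9\sqrt n)$. □

In particular, the first bound of Theorem 4 is tight up to a constant factor.

## 4 Deep facets can stay hidden

In Theorem 6 there is no good vertex to select. We now build systems in which a deep facet exists and is missed.

### 4.1 Cycles as cuts

Let $G$ be a loopless digraph on $k=2^L$ nodes, with $L\ge2$ even. The *block* of $G$ starts with a chain of length $6$. Its last output, the *root* $\rho$, carries a tree of height $L$ with leaves $\ell_1,\dots,\ell_k$. We add the rows

$$\ell_i+y_i+z_i\ge1\ \text{ for each node } i,\qquad z_i+y_j+t_{ij}\ge1\ \text{ for each arc }(i,j),$$

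and put a pin on every $t_{ij}$ and on $y_1$. Let $W$ consist of all rows and bounds beyond the chain. It hangs from $\rho$. Put $\theta:=64k$ if the first input is $x_1$, and $\theta:=-64k$ if it is $x_2$.

Let $\phi\ge0$ be a circulation in $G$ whose arc flows sum to $1$, and let $\phi_i$ be the flow through node $i$. Define $\lambda^\phi$ by giving

* $\theta\phi_i$ to the row of node $i$;
* $-\theta\phi_{ij}$ to the row of arc $(i,j)$, and $\theta\phi_{ij}\pi$ to its pin;
* $\theta(-\frac12)^d\big(\sum_{i\in I}\phi_i\big)(1,1,-1)$ to each cell, where $I$ indexes the leaves at or below its output, and levels are now counted upwards from $d=1$ at the leaves to $d=L+6$;
* $1$ to the link, if present, and $0$ to all other rows.

Then $\lambda^\phi A=e_1$. Evaluating at the point where all covering rows are tight and $y_i=z_i=1/3$ gives $f=1/3$ without a link and $f=2/3$ with one. For a directed cycle $Z$, write $\lambda^Z$ for the vector of the uniform circulation on $Z$, and $w^Z:=w(\lambda^Z)$.

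**Lemma 7**

(a) *Multipliers on the covering rows of a block that combine to a multiple of $e_1$ are determined by their arc entries, and these form a signed circulation. Consequently each $\lambda^Z$ is basic.*

(b) *The map $\phi\mapsto w(\lambda^\phi)$ preserves convex combinations.*

(c) *The cut of $Z$ has coefficient $128k/|Z|$ on $z_i$ for each node $i$ of $Z$, and no larger coefficient.*

*Proof* (a) Cancellation of $z_i$ makes the multiplier of node $i$ the negative of the sum over its outgoing arcs. For $i\ne1$, cancellation of $y_i$ gives the same for its incoming arcs. Summing over the nodes extends this to $i=1$, so the pin on $y_1$ has load zero. The multipliers of a pin are determined by its load, and those of the cells by (3) with $\beta=0$. Cancellation of $x_2$ determines the link. A linear dependence among the rows used by $\lambda^Z$ is therefore a multiple of $\lambda^Z$, and it is zero because $\lambda^ZA=e_1$.

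(b) No entry of $\lambda^\phi$ takes both signs as $\phi$ varies, and $f$ is constant.

(c) Put $\kappa:=64k/|Z|\ge64$. The node and arc rows of $Z$ have absolute multiplier $\kappa$, and all cell rows have absolute multiplier at most $\kappa/2$. By (2), the variables $y_i,z_i,t_{ij}$ of $Z$ have coefficient $2\kappa$. An output has four times the absolute multiplier of its cell, and the remaining coefficients are smaller than $2\kappa$. □

### 4.2 Fixed normalizations

In a ring with arcs in both directions, the two long cycles and the many short ones have the same average flow. A linear form therefore cannot make both long cycles cheaper than every short one, although their cuts have much smaller norm.

**Theorem 8** *For every $k=4^j$, $j\ge1$, there is a set covering system with $n=32k+32$ variables and at most three ones per row that has the following property. For every normalization $N$ there is a vertex $x^*$ of $P$ at which*

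(i) *some facet of $D$ has depth at least $1/(576\sqrt n)$;*

(ii) *if $\mathrm{CGLP}(N)$ succeeds, all its optimal cuts have depth at most $1/(72k)$.*

*The ratio of these two bounds is at least $\sqrt n/320$.*

*Proof* Let $G$ have the arcs $(i,i+1)$ and $(i+1,i)$, with indices modulo $k$. Its directed cycles are two long cycles $C^+,C^-$ and $k$ cycles $S_1,\dots,S_k$ of length two. The system consists of two blocks of $G$, one with input $x_1$ and one with input $x_2$. Each adds $16k+15$ variables to $x_1,x_2$.

*Step 1: two competing cuts.* By Lemma 7(b), in each block

$$\tfrac12\big(w^{C^+}+w^{C^-}\big)=\tfrac1k\sum_{i=1}^kw^{S_i}. \tag{5}$$

Among the short cycles of both blocks, let $S$ minimize $N(w^S)$, and let $i,i+1$ be its nodes. Call its block the *short block* and the other the *long block*. By (5), the long block has a long cycle $C$ with

$$N(w^C)\ge N(w^S). \tag{6}$$

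Within a block, $Z$ will denote its chosen cycle, $S$ or $C$.

*Step 2: the vertex.* In the long block let $H$ be the arc set of $C$. In the short block let $H$ consist of $(i+1,i)$ and all forward arcs except $(i-1,i)$. In either block, the node rows and the rows of $H$ are the edges of a graph $\Gamma$ on the $y$ and $z$ variables. This graph is connected, and its only cycle is the one corresponding to $Z$.

Give the input of the short block the value $1/3$ and that of the long block the value $2/3$. Give standard values to all cells and the value $1/3$ to all $y$ and $z$ variables. Turn on the pins of $y_1$ and of the arcs in $H$, and turn off the others. The resulting point $x^*$ is feasible.

To see that it is a vertex, note that the pins determine their own variables. In each block, $\lambda^Z_W$ combines tight rows to $\pm64e_\rho$, which determines the root. The tight cell rows and the link then determine all cell variables, $x_1$ and $x_2$. The edges of $\Gamma$ determine the $y$ and $z$ variables from $y_1$.

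The vector $\lambda^S$ uses only tight rows. The only slack row used by $\lambda^C$ is its first main row, with slack $1/3$. Its multiplier there is $1$ if $\eta=2/3$ and $-1$ if $\eta=1/3$. Hence (2) gives

$$\mathrm{viol}(w^S)=\tfrac49,\qquad\mathrm{viol}(w^C)=\tfrac29. \tag{7}$$

*Step 3: the violated basic cuts.* By (B2), a violated basic $\lambda$ lies in one block. Choose $\alpha$ so that $\xi:=\lambda_W-\alpha\lambda_W^Z$ vanishes on one edge of the cycle of $\Gamma$. All variables of $W$ other than $\rho$ cancel under $\xi$. On the slack rows of $W$ we have $\xi=\lambda$, so by (4) the absolute entries of $\xi$ there sum to less than $2$. We bound the entries of $\xi$ on the rows used by $\lambda_W^Z$.

* At a vertex $p\ne y_1$ of $\Gamma$, let $\sigma_p$ be the sum of $\xi$ over the incident edges. It is cancelled by the bound on $p$ and by arc rows outside $H$. These rows are slack and each meets at most two vertices, so $\sum_{p\ne y_1}|\sigma_p|<4$. On $\Gamma$, the vector $\xi$ is supported on a spanning tree. Rooting this tree at $y_1$ expresses each entry as a signed sum of distinct $\sigma_p$. Hence $|\xi|<4$ on every edge of $\Gamma$.
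* On the pin of an arc in $H$, the inverse of the pin matrix gives $|\xi|<\frac23(4+2)=4$.
* A tree cell at level $d$ has $2^{d-1}$ leaves at or below its output. Applying (3) upwards gives $|\xi|<2^{-d}\cdot2^{d-1}\cdot4+\frac12\cdot2=3$ on its main row. Then (3) gives $|\xi|<5$ on its side rows.

The load of $\xi$ comes from two main rows, so it is less than $6$ in absolute value. The load of $\lambda_W^Z$ is $\pm64$, and that of $\lambda_W$ is at least $32$ in absolute value by Lemma 5. Thus $|\alpha|>26/64$.

Every nonzero entry of $\lambda_W^Z$ is at least $64/3$ in absolute value, whether $Z$ is long or short. So the nonzero entries of $\alpha\lambda_W^Z$ exceed $26/3>5$ in absolute value, and $\xi$ cancels none of them. Therefore $\lambda_W$ uses every row that $\lambda_W^Z$ uses. Both combine to multiples of $e_\rho$, so independence gives

$$\lambda_W=\alpha'\lambda_W^Z\quad\text{with }|\alpha'|\ge\tfrac12. \tag{8}$$

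In the long block, Lemma 5 shows that $\lambda$ uses no bound of the chain. Then (3) and (8) force $\lambda=\lambda^C$. In the short block, (8) and Lemma 7(c) show that $z_i$ has coefficient at least $32k$. By (4), every extreme ray of $K$ other than that of $w^C$ satisfies

$$\mathrm{viol}(w)\le\gamma_{z_i}/(72k), \tag{9}$$

where $z_i$ is taken in the short block. For nonviolated rays this holds because $\gamma\ge0$.

*Step 4: the comparison.* By Step 3 and Lemma 3, the cut of $C$ is a facet. Its norm is at most $128\sqrt n$ by Lemma 7(c), so (7) proves (i).

If $\mathrm{CGLP}(N)$ succeeds with value $\nu$, then Lemma 2, (6) and (7) give

$$\nu N(w^C)\ge\nu N(w^S)\ge\tfrac49>\mathrm{viol}(w^C).$$

Hence $w^C$ occurs in no decomposition of an optimal solution. Every optimal solution thus satisfies the linear inequality (9), which proves (ii). The ratio is $k/(8\sqrt n)$, and $n\le40k$. □

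The vertex $x^*$ is the unique LP optimum for a positive cost vector, namely the sum of its tight rows.

### 4.3 Comments

Theorem 8 covers every scaling of the rows, different weights on the two sides of the disjunction, and equations such as $\gamma_0=1$. It also covers the equation $\gamma(q-x^*)=1$ studied in [3], for a fixed $q$ in the interior of $D$. Indeed, $\gamma(q-x^*)=(\gamma q-\gamma_0)+\mathrm{viol}(w)$, so this equation ranks the violated rays as the fixed form $\gamma q-\gamma_0$ does.

The two remedies proposed in [10] leave the bound intact.

**Corollary 9** *Part (ii) of Theorem 8 remains true if $u_i$ is fixed to zero for the rows redundant for $P_0$, and $v_i$ for those redundant for $P_1$. With or without this restriction, the same depth bound holds for every inequality valid for $D$ that, together with $P$, implies the cut of an optimal vertex.*

*Proof* The restriction defines a face of $K$, and Step 4 applies as long as this face contains $w^S$. No covering row of the system contains another.

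A row with a negative multiplier in $\lambda^S$ does not contain $x_1$. The point with zeros on this row and ones elsewhere violates no other constraint of $P_1$. A row with a positive multiplier is not the main row with input $x_2$. The point with zeros on this row and on $x_1$, and ones elsewhere, violates no other constraint of $P_0$. So $w^S$ uses no redundant row.

The cut $\gamma x\ge\gamma_0$ of an optimal vertex is a basic cut of the short block. If $P$ and $\bar\gamma x\ge\bar\gamma_0$ imply it, Farkas' lemma gives $\gamma=\mu A+\mu_0\bar\gamma$ with $\mu\ge0$ and $\mu_0>0$. By nonnegativity, $\bar\gamma$ vanishes on the $z$ variables of the long block. Its decomposition into extreme rays thus omits $w^C$, and (9) applies. □

The authors of [10] expected $N_E$ to be unreliable when signs are mixed. The difficulty affects all fixed normalizations, already in fixed dimension.

**Corollary 10** *For every $M$ there is an integer system in $160$ variables, differing from a set covering system in one column, with the following property. For every $N$ there is a vertex $x^*\notin D$ at which, if $\mathrm{CGLP}(N)$ succeeds, some facet is $M$ times deeper than the cut of every optimal vertex.*

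*Proof* Take $k=4$ in Theorem 8. Let $V$ be spanned by $e_1$, $e_2$ and the normals of the four long-cycle cuts. A vector of $V$ has equal coefficients on all $z$ variables of a block. By (8), the finitely many basic cuts that can be returned at the vertices of Step 2 have normals outside $V$. Choose an integer vector $\psi$ orthogonal to $V$ and to none of these normals.

For integer $T$, the substitution $x=x'+Tx_2'\psi$ is unimodular, preserves $x_1$, and changes only column $2$. It preserves multipliers, violations, vertices and facets, and it maps linear forms to linear forms. A normal $\gamma$ becomes $\gamma+T(\gamma\psi)e_2$. As $T$ grows, the long-cycle cuts keep their depth, while the depths of the returned cuts tend to zero. □

### 4.4 Normalizations that depend on the point

A normalization tailored to $x^*$ escapes Theorem 8, but it has to be computed. Björklund, Husfeldt and Khanna [5] proved that, unless P = NP, the longest cycle of a digraph on $k$ nodes cannot be approximated in polynomial time within $k^{1-\varepsilon}$, for any $\varepsilon>0$. This holds even for Hamiltonian digraphs of bounded outdegree. We reduce from that problem. Representing cycles by vertices of a circulation polyhedron is a familiar source of hardness; see Boros et al. [6].

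**Theorem 11** *Let $0<\varepsilon<1/2$. Unless P = NP, no polynomial-time algorithm, given a set covering system with at most three ones per row and a rational point $x^*\in P\setminus D$, always returns a basic cut whose depth is within a factor $n^{1/2-\varepsilon}$ of that of the deepest facet.*

*Proof* Take a Hamiltonian digraph of bounded outdegree, and add isolated nodes up to the next power $k$ of $4$. Build its block on the input $x_2$, so that $n=\Theta(k)$. Define two points, both with all pins on and all $y_i=1/3$.

* The point $p^0\in P_0$ has $x_1=0$, $x_2=1$, standard cell values and $z_i=1/3$. Its only slack covering row is the first main row.
* The point $p^1\in P_1$ has $x_1=1$, $x_2=1/4$ and all cell rows tight. The leaves then equal $\frac13-\frac1{768k}$, and we put $z_i=\frac13+\frac1{768k}$. Its slack covering rows are the link and the arc rows.

All bounds other than $x_1\ge0$ are slack at both points. Let $\bar x$ be their midpoint.

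By (1), a basic cut is tight at $\bar x$ exactly when $\lambda^+$ uses only rows tight at $p^0$ and $\lambda^-$ only rows tight at $p^1$. Since $\theta<0$, every $\lambda^Z$ qualifies. Conversely, such a $\lambda$ uses no bound and has nonnegative arc entries, so it equals some $\lambda^\phi$ by Lemma 7(a). The circulation $\phi$ is a convex combination of uniform circulations on cycles. Lemmas 1 and 7(b) show that it is a single cycle.

By Cramer's rule, a basic $\lambda$ has a common denominator at most $n!$. Every other basic cut thus has slack at least $1/(1536k\,n!)$ at $\bar x$. By (B1) and (B2), every basic cut has coefficient $2$ on $x_2$. Put

$$x^*:=\bar x-\frac{e_2}{3072k\,n!}.$$

This point has polynomial size. It lies in $P$, because the rows containing $x_2$ have slack at least $1/8$ at $\bar x$. Its violated basic cuts are exactly the cuts of the cycles, all with the same violation.

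The cut of a Hamiltonian cycle of the original digraph is a facet, by Lemma 3 applied to the variables $t_{ij}$. This cycle has more than $k/4$ nodes, so the norm of its cut is at most $512\sqrt n$ by Lemma 7(c). The cut of any cycle $Z$ has norm at least $128k/\sqrt{|Z|}$. The assumed algorithm must therefore return the cut of a cycle with

$$|Z|\ge k^2n^{2\varepsilon-2}/16=\Omega(k^{2\varepsilon}).$$

The cycle can be read from the coefficients of the $t_{ij}$, and [5] then gives P = NP. □

## 5 No fixed normalization guarantees a facet

Balas and Perregaard [3] showed that, under $\gamma(q-x^*)=1$, some optimal vertex projects to an extreme cut. Example 3 of [10] shows that another optimal vertex may fail to do so. An identity like (5) proves that no other fixed equation repairs this. The point $x^*$ below need not be a vertex.

**Proposition 12** *Consider the six inequalities*

$$\text{(a)}\quad x_1\pm x_2\pm x_3+x_4\ge0,\qquad\qquad\text{(b)}\quad -x_1\pm x_2+x_4\ge-1.$$

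*For every $N$ there is a point $x^*\in P\setminus D$ at which $\mathrm{CGLP}(N)$ either does not succeed or has an optimal vertex whose cut is not a facet of $D$.*

*Proof* The inequality $\zeta:=x_4-|x_2|\ge0$ holds on $P_0$ and on $P_1$. A point of $P$ with $\zeta\ge0$ and $0<x_1<1$ has $|x_3|\le\zeta+x_1$. It is thus a convex combination of points $(0,x_2,x_3',x_4)\in P_0$ and $(1,x_2,x_3'',x_4)\in P_1$ with $|x_3'|\le\zeta$ and $|x_3''|\le\zeta+1$. So the only facets of $D$ that a point of $P$ can violate are $x_4\pm x_2\ge0$.

Define four extreme rays, all with $u_0=v_0=1$.

* The ray $w^\pm$ has $u=1/2$ on the two rows (a) with sign $\pm$ on $x_2$, and $v=1$ on the row (b) with that sign. Its cut is $x_4\pm x_2\ge0$.
* The ray $\tilde w^\pm$ has $u=1/2$ on the two rows (a) whose signs have product $\pm$, and $v=1/2$ on both rows (b). Its cut is $x_4\ge0$, which is not a facet.

They are extreme by Lemma 1, and

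$$w^++w^-=\tilde w^++\tilde w^-. \tag{10}$$

Complementary slackness at $(0,\mp1,0,1)$ and $(1,\mp1,0,1)$ shows that $w^\pm$ is the only point of $K$ with its cut.

If $N(w^+)\le0$ or $N(w^-)\le0$, take $x^*=(\frac12,0,0,-\frac12)$. It violates both facets, so by Lemma 2 the program does not succeed.

Otherwise choose $x^*=(\frac12,x_2^*,0,x_4^*)$ with $\mathrm{viol}(w^\pm)=\tau N(w^\pm)$. This point lies in $P$ for small $\tau>0$. Suppose that the program succeeds and that one of its optimal vertices gives a facet. That vertex is a multiple of $w^+$ or $w^-$, so the optimal value is $\tau$. The form $\tau N-\mathrm{viol}$ vanishes on the left side of (10). By Lemma 2 it vanishes on both $\tilde w^+$ and $\tilde w^-$. These rays are violated, so their normalized multiples are optimal vertices as well. □
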